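\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\nn}{\nonumber}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\title{\bf Robust Kalman Filtering: Sharp Bounds on the Performance Gain\\ under the Steady-State Least Favorable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust Kalman filter with a Kullback-Leibler tolerance is usually assessed by comparing it with the standard Kalman filter on the least favorable model. We ask which outcomes this comparison can have in steady state. Take an observable model with $n$ states and nondegenerate noise, and any steady state of the robust filter at which the backward recursion for the least favorable model has a stabilizing limit. We show that the ratio of the Kalman mean square prediction error to the robust one is smaller than $1+(2n-1)^2$. For every $n$ and every tolerance, this constant is the supremum over such models. The infimum is zero, so the Kalman filter can win by an arbitrarily large factor. Both extremes are approached by locally attracting steady states.
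\end{abstract}

\section{Introduction}

Suppose that the state of a linear system must be predicted from noisy measurements, and that the available model is only approximate. One can ignore the modeling error and use the Kalman filter, or give up some nominal accuracy and use a robust filter. To choose, one needs to know how large the benefit of robustness can be.

We study this question for the robust filter of Levy and Nikoukhah \cite{LN}, which builds on \cite{HS}. At each time step an adversary may distort the model within a Kullback-Leibler tolerance $c$, and the resulting filter is a risk-sensitive filter with a time-varying parameter. It converges when $c$ is small \cite{ZL15,Zor2}. The adversary's choices define the least favorable model, which is computed by a backward recursion. Zorzi and Levy \cite{ZL18} proved that this recursion also converges for small $c$, and that every stable filter has a bounded error covariance under the limit model.

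The least favorable model is the usual benchmark for this filter and its variants \cite{LN,Zor1,YZ}. In the two-state example of \cite{ZL18}, the robust filter improves on the Kalman filter by about $1.5$ dB. It is natural to ask whether another two-state model could give $20$ dB, and whether the robust filter always wins. To our knowledge these questions have not been addressed. Let $\cR$ be the ratio of the Kalman mean square error to the robust one under the steady-state least favorable model. We show that
\begin{align}
0<\cR<1+(2n-1)^2 \nn
\end{align}
whenever the backward recursion has a stabilizing limit, where $n$ is the state dimension. No smallness of $c$ is required. Thus the gain is below $3.02$ dB for one state and below $10$ dB for two. For each fixed $n$ and $c$, both bounds are approached as the nominal model varies. For $n=1$ we find exactly when the Kalman filter wins.

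The closest quantitative results known to us are the bounds on the $H^\infty$ norm of the Kalman filter in \cite{HK,BCDS}. They concern the worst-case energy gain in estimating the noise-free output, whereas $\cR$ compares two state predictors under one stochastic model. Our proof uses the backward form of the smoothing equations \cite{RTS}, and a weighted version of the classical bound of a system's gain by twice the sum of its Hankel singular values \cite{Glo,BD}. The use of widely separated time scales in extremal examples also comes from that theory.

Section \ref{sec:rob} recalls the filter and states the main result. Section \ref{sec:back} represents the least favorable model in reverse time. The upper bound is proved in Section \ref{sec:perf}, and sharpness in Section \ref{sec:sharp}. Section \ref{sec:ex} gives numerical examples and Section \ref{sec:conc} concludes.

We write $\sigma(A)$ for the spectral radius of $A$, and call $A$ stable if $\sigma(A)<1$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $|x|_W^2=x^*Wx$. The operator norm is $\|\cdot\|$. For a function on the unit circle, $\|\cdot\|_\infty$ is the maximum of its operator norm and $\int$ is its mean value.

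\section{Robust Kalman filtering}
\label{sec:rob}

The nominal model is
\begin{align}
x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t, \label{nom}
\end{align}
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and $v_t$ is white Gaussian noise with unit covariance. As in \cite{ZL18}, we assume throughout that $(A,C)$ is observable, $BD^T=0$, and $[B^T\ D^T]^T$ is square and invertible. We set
\begin{align}
Q=BB^T>0,\quad R=DD^T>0,\quad S=C^TR^{-1}C.\nn
\end{align}
The robust filter with tolerance $c>0$ is \cite{LN}
\begin{align}
\hat x_{t+1}&=A\hat x_t+G_t(y_t-C\hat x_t)\nn\\
G_t&=AV_tC^T(CV_tC^T+R)^{-1}\nn\\
P_{t+1}&=A(V_t^{-1}+S)^{-1}A^T+Q\nn\\
V_{t+1}^{-1}&=P_{t+1}^{-1}-\theta_tI, \label{fwd}
\end{align}
where $\theta_t\in(0,\sigma(P_{t+1})^{-1})$ solves $\gamma(\theta_t,P_{t+1})=c$ with
\begin{align}
\gamma(\theta,P)=\tfrac12\left[\log\det(I-\theta P)+\tr[(I-\theta P)^{-1}]-n\right].\nn
\end{align}

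A {\em steady state} is a fixed point $V>0$ of the map $V_t\mapsto V_{t+1}$. It is {\em attracting} if $V_t\to V$ for every $V_0$ close to $V$. We denote the corresponding constant values by $P$, $\theta$, $G$, and put $\bar A=A-GC$, $\bar B=B-GD$. The steady-state Kalman filter is the case $\theta=0$. Its quantities carry the subscript $\circ$, so that $V_\circ=P_\circ>0$ and $\bar A_\circ$ is stable.

The backward recursion of \cite{ZL18} is $X_t=\Theta(X_{t+1})$, with terminal value $\theta I$ and
\begin{align}
\Theta(X)=\bar A^T(X^{-1}-\bar B\bar B^T)^{-1}\bar A+\theta I.\nn
\end{align}
For $X>0$ with $\bar B^TX\bar B<I$, define $H$ and a square matrix $L$ by
\begin{align}
LL^T=(I-\bar B^TX\bar B)^{-1},\qquad H=LL^T\bar B^TX\bar A.\nn
\end{align}
We call a steady state {\em regular} if $X_t$ converges, as $t\to-\infty$, to a solution of $X=\Theta(X)$ such that $\bar B^TX\bar B<I$ and $\bar A+\bar BH$ is stable. This is the property established for small $c$ in \cite[Sec.~III]{ZL18} and used in the performance analysis of that paper.

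At a regular steady state, the least favorable model is (\ref{nom}) driven by
\begin{align}
v_t=He_t+L\varepsilon_t, \label{lf}
\end{align}
where $e_t=x_t-\hat x_t$ and $\varepsilon_t$ is white Gaussian noise with unit covariance. The robust error $e_t$ and the Kalman error $e'_t$ obey
\begin{align}
e_{t+1}=\bar Ae_t+\bar Bv_t,\qquad e'_{t+1}=\bar A_\circ e'_t+\bar B_\circ v_t. \label{err}
\end{align}
The system (\ref{lf})--(\ref{err}) is stable, so its covariance converges to that of its stationary solution. For this solution we define
\begin{align}
\cR=\frac{\E|e'_t|^2}{\E|e_t|^2}.\nn
\end{align}

\begin{theorem}\label{main}
Fix $n\geq1$ and $c>0$.
\begin{enumerate}
\item Every regular steady state of every nominal model with $n$ states satisfies $0<\cR<1+(2n-1)^2$.
\item Over these models and their regular attracting steady states, $\inf\cR=0$ and $\sup\cR=1+(2n-1)^2$.
\end{enumerate}
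\end{theorem}

Positivity of $\cR$ is clear, since $\bar B_\circ L\neq0$. The extremal models depend on $c$, and we do not claim that they satisfy the sufficient smallness conditions of \cite{ZL15,ZL18}.

\section{The least favorable model in reverse time}
\label{sec:back}

Fix a steady state, not necessarily regular, and define
\begin{align}
\Sigma&=CVC^T+R, & K&=VC^T\Sigma^{-1},\nn\\
J&=V\bar A^TP^{-1}, & N&=V-JPJ^T-K\Sigma K^T. \label{defs}
\end{align}
The matrix $J$ is the smoothing gain of \cite{RTS} for the prior covariance $V$. With $M=(V^{-1}+S)^{-1}$, the matrix inversion lemma gives
\begin{align}
K=MC^TR^{-1},\quad G=AK,\quad J=MA^TP^{-1}. \label{mform}
\end{align}
To any pair of complex vectors $(e,v)$ we associate
\begin{align}
e^+=\bar Ae+\bar Bv,\quad \nu=Ce+Dv,\quad \eta=e-Je^+-K\nu. \label{change}
\end{align}

\begin{lemma}\label{lem:quad}
The map $(e,v)\mapsto(e^+,\nu,\eta)$ is bijective, $N>0$, and
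\begin{align}
|e|^2_{V^{-1}}+|v|^2=|e^+|^2_{P^{-1}}+|\nu|^2_{\Sigma^{-1}}+|\eta|^2_{N^{-1}}. \label{quad}
\end{align}
The same holds for the Kalman filter.
\end{lemma}

\begin{proof}
Both spaces have dimension $2n+p$. The triple $(e^+,\nu,\eta)$ determines $e$, and then $Bv=e^++G\nu-Ae$ and $Dv=\nu-Ce$. So the map is bijective.

Let $(e,v)$ be random with covariance $\diag(V,I)$. Then $e^+$ and $\nu$ have covariances $P$ and $\Sigma$. They are uncorrelated, because $\bar AVC^T+\bar BD^T=AVC^T-G\Sigma=0$. Also $\E[e(e^+)^T]=JP$ and $\E[e\nu^T]=K\Sigma$. Hence $(e^+,\nu,\eta)$ has covariance $\diag(P,\Sigma,N)$, which is positive definite by bijectivity. Inverting the two covariance matrices gives (\ref{quad}).
\end{proof}

We record three special cases of (\ref{quad}). First, $v=0$ gives $\bar A^TP^{-1}\bar A\leq P^{-1}-\theta I$. Therefore $\bar A$ is stable and
\begin{align}
\theta\sum_{k\geq0}(\bar A^T)^k\bar A^k\leq P^{-1}. \label{gramA}
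\end{align}

Second, take $\nu=0$. Then $e$ and $e^+$ are arbitrary, and $|v|^2=|Bv|^2_{Q^{-1}}+|Dv|^2_{R^{-1}}$ yields
\begin{align}
|e|^2_{V^{-1}+S}+|e^+-Ae|^2_{Q^{-1}}=|e^+|^2_{P^{-1}}+|e-Je^+|^2_{N^{-1}}. \label{quad0}
\end{align}
Comparing coefficients, we obtain
\begin{align}
N^{-1}=V^{-1}+S+A^TQ^{-1}A,\qquad J=NA^TQ^{-1}. \label{nform}
\end{align}

Third, let $F(z)=(zI-\bar A)^{-1}\bar B$ with $|z|=1$, and take $e=F(z)v$, so that $e^+=ze$. Let $U(z)$ be the square matrix that maps $v$ to $(\Sigma^{-1/2}\nu,N^{-1/2}\eta)$. Then
\begin{align}
I-\theta F^*F&=U^*U,\nn\\
(I-zJ)F&=[\,K\Sigma^{1/2}\ \ N^{1/2}\,]\,U. \label{fact}
\end{align}
Identities (\ref{quad0})--(\ref{fact}) also hold for the Kalman filter, with $\theta=0$.

The two filters are linked by the matrix
\begin{align}
\Xi=P_\circ^{-1}-V^{-1}.\nn
\end{align}

\begin{lemma}\label{lem:xi}
We have
\begin{align}
\Xi&=\theta I+J_\circ^T\Xi J, \label{syl}\\
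G-G_\circ&=P_\circ J_\circ^T\Xi K, \label{gain}\\
J-J_\circ&=N\Xi J_\circ. \label{jdiff}
\end{align}
\end{lemma}

\begin{proof}
Since $M_\circ^{-1}-M^{-1}=\Xi$, we have $M-M_\circ=M_\circ\Xi M$. By (\ref{mform}), this gives (\ref{gain}) and
\begin{align}
P_\circ^{-1}-P^{-1}=P_\circ^{-1}A(M-M_\circ)A^TP^{-1}=J_\circ^T\Xi J,\nn
\end{align}
which is (\ref{syl}). By (\ref{nform}), $N_\circ^{-1}-N^{-1}=\Xi$, so $N-N_\circ=N\Xi N_\circ$. Multiplying on the right by $A^TQ^{-1}$ gives (\ref{jdiff}).
\end{proof}

The matrix $J_\circ=P_\circ\bar A_\circ^TP_\circ^{-1}$ is stable. Put
\begin{align}
B_1&=K_\circ\Sigma_\circ^{1/2}, & B_2&=N_\circ^{1/2},\nn\\
C_1&=\sqrt\theta\, I, & C_2&=N^{1/2}\Xi J_\circ.\nn
\end{align}
The definition of $N_\circ$, and (\ref{syl}) combined with (\ref{jdiff}), give two Lyapunov equations:
\begin{align}
P_\circ&=J_\circ P_\circ J_\circ^T+B_1B_1^T+B_2B_2^T,\nn\\
\Xi&=J_\circ^T\Xi J_\circ+C_1^TC_1+C_2^TC_2. \label{lyap}
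\end{align}
In particular, the Gramian $O=\sum_{k\geq0}(J_\circ^T)^kJ_\circ^k$ satisfies
\begin{align}
\theta O\leq\Xi<P_\circ^{-1}. \label{gramJ}
\end{align}

We can now describe both errors under the least favorable model.

\begin{proposition}\label{prop:white}
A steady state is regular if and only if $J$ has no eigenvalue on the unit circle. In that case, under (\ref{lf}), the process formed by $\nu_t=Ce_t+Dv_t$ and $\eta_t=e_t-Je_{t+1}-K\nu_t$ is white with covariance $\diag(\Sigma,N)$. Moreover,
\begin{align}
e_t&=\sum_{k\in\mathbb Z}\Phi_k(K\nu_{t-k}+\eta_{t-k}),\nn\\
e'_t-e_t&=\sum_{k\geq1}P_\circ(J_\circ^T)^k\Xi K\nu_{t-k}, \label{ma}
\end{align}
where $(I-zJ)^{-1}=\sum_k\Phi_kz^{-k}$ on $|z|=1$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:quad}, the vectors in the kernel of $U(z)$ correspond to the triples $(ze,0,0)$ with $(I-zJ)e=0$. So, by (\ref{fact}), $J$ has no eigenvalue on the unit circle if and only if $\theta\|F\|_\infty^2<1$.

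For $X>0$ with $\bar B^TX\bar B<I$, completing the square gives
\begin{align}
\theta|e|^2+|e^+|_X^2-|v|^2=|e|^2_{\Theta(X)}-|L^{-1}(v-He)|^2. \label{square}
\end{align}
Maximizing over $v$ shows that $\Theta$ preserves order on this set.

Suppose that $\theta\|F\|_\infty^2<1$. Since $\bar A$ is stable, the strict bounded real lemma \cite{SX} states that there is a solution $X\geq\theta I$ of $X=\Theta(X)$ with $\bar B^TX\bar B<I$ and $\bar A+\bar BH$ stable. By induction, $\theta I\leq X_t\leq X$. Using $v=He$ as a trial point in the maximization for $X_{t+1}$, we get
\begin{align}
0\leq X-X_t\leq(\bar A+\bar BH)^T(X-X_{t+1})(\bar A+\bar BH).\nn
\end{align}
Hence $X_t\to X$, and the steady state is regular.

Conversely, suppose that it is regular, and put $Z=L^{-1}(I-HF)$. Taking $e=F(z)v$ in (\ref{square}) gives $I-\theta F^*F=Z^*Z$. The inverse of $Z$ is the stable transfer function from $\varepsilon$ to $v$. Therefore $\theta\|F\|_\infty^2<1$, and the spectral density of $v_t$ is
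\begin{align}
(I-\theta F^*F)^{-1}=(U^*U)^{-1}. \label{spec}
\end{align}
Since $U(U^*U)^{-1}U^*=I$, the process $(\nu_t,\eta_t)$ is white with the stated covariance. The first line of (\ref{ma}) now follows from (\ref{fact}). Finally, $d_t=e'_t-e_t$ satisfies $d_{t+1}=\bar A_\circ d_t+(G-G_\circ)\nu_t$. The second line follows from (\ref{gain}) and $\bar A_\circ P_\circ=P_\circ J_\circ^T$.
\end{proof}

\section{Performance analysis}
\label{sec:perf}

We now prove the upper bound in Theorem \ref{main}. Fix a regular steady state. Either $J$ is stable or it has an eigenvalue outside the unit circle, and the two cases need different arguments.

\subsection{The case $\sigma(J)<1$}

The key estimate is a weighted form of the bound in \cite{Glo,BD}. The unweighted bound would give the constant $2n$.

\begin{lemma}\label{lem:hankel}
Let $h_0,h_1,\dots$ be an exponentially decaying sequence of matrices. Let $\Gamma_i$ be the block Hankel operator $[h_{i+j+l}]_{j,l\geq0}$, and assume that $\Gamma_0$ has rank at most $n$. Then
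\begin{align}
\sum_{i\geq0}\|h_i\|\,\|\Gamma_{i+1}\|\leq(2n-1)\|\Gamma_0\|^2.\nn
\end{align}
\end{lemma}

\begin{proof}
Let $s_1(i)\geq\dots\geq s_n(i)$ be the $n$ largest singular values of $\Gamma_i$. Each is nonincreasing in $i$, because $\Gamma_{i+1}$ is a submatrix of $\Gamma_i$.

After its first block row and column are split off, $\Gamma_i$ has diagonal blocks $h_i$ and $\Gamma_{i+2}$. Deleting the off-diagonal blocks does not increase the nuclear norm: it amounts to averaging $\Gamma_i$ with the copy whose first block row and column are negated. Thus
\begin{align}
\|h_i\|\leq\sum_{j=1}^n\,[s_j(i)-s_j(i+2)].\nn
\end{align}
Multiply by $s_1(i+1)$ and sum over $i$. The terms with $j=1$ telescope:
\begin{align}
\sum_{i\geq0}[s_1(i)s_1(i+1)-s_1(i+1)s_1(i+2)]\leq s_1(0)^2.\nn
\end{align}
Each $j\geq2$ contributes at most $s_1(0)[s_j(0)+s_j(1)]\leq2s_1(0)^2$.
\end{proof}

\begin{proposition}\label{prop:stable}
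If $J$ is stable, then
\begin{align}
1\leq\cR\leq1+(2n-1)^2[\theta\sigma(P_\circ O)]^2<1+(2n-1)^2.\nn
\end{align}
\end{proposition}

\begin{proof}
By (\ref{ma}), $e_t=\sum_{j\geq0}J^j(K\nu_{t+j}+\eta_{t+j})$, while $d_t=e'_t-e_t$ involves only $\nu_s$ with $s<t$. Hence
\begin{align}
\E|e'_t|^2=\E|e_t|^2+\E|d_t|^2.\nn
\end{align}
Let $b$ be the block column with entries $b_j=J^jK\Sigma^{1/2}$, $j\geq0$. Then $|b|^2\leq\E|e_t|^2$.

Put $h_i=\sqrt\theta J_\circ^i[B_1\ B_2]$. By (\ref{lyap}), this sequence has reachability Gramian $P_\circ$ and observability Gramian $\theta O$. So $\Gamma_0$ has rank at most $n$, and (\ref{gramJ}) gives $\|\Gamma_0\|^2=\theta\sigma(P_\circ O)<1$. Also $\theta P_\circ(J_\circ^T)^l=\sum_ih_ih_{i+l}^T$.

By (\ref{syl}), $\Xi=\theta\sum_{j\geq0}(J_\circ^T)^jJ^j$. The coefficient of $\Sigma^{-1/2}\nu_{t-k}$ in $d_t$ is therefore
\begin{align}
\theta\sum_{j\geq0}P_\circ(J_\circ^T)^{k+j}b_j=\sum_{i\geq0}h_i\,(\Gamma_{i+1}^Tb)_{k-1}.\nn
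\end{align}
The triangle inequality in $\ell^2$ and Lemma \ref{lem:hankel} give
\begin{align}
(\E|d_t|^2)^{1/2}\leq\sum_{i\geq0}\|h_i\|\|\Gamma_{i+1}\|\,|b|\leq(2n-1)\|\Gamma_0\|^2|b|,\nn
\end{align}
and the claim follows.
\end{proof}

\subsection{The case $\sigma(J)>1$}

Now $e_t$ and $d_t$ may be correlated. We show instead that an unstable eigenvalue of $J$ limits the $H^\infty$ norm of the Kalman error system, and that this norm controls $\cR$.

\begin{lemma}\label{lem:hinf}
If $\sigma(J)>1$, then $\theta\|F_\circ\|_\infty^2<1+(2n-1)^2$.
\end{lemma}

\begin{proof}
By (\ref{fact}), $U_\circ$ is unitary and $F_\circ=(I-zJ_\circ)^{-1}[B_1\ B_2]U_\circ$. Take $e^+=ze$ in (\ref{quad0}) and in its Kalman version. Subtraction gives
\begin{align}
|(I-zJ_\circ)e|^2_{N_\circ^{-1}}=\theta|e|^2+|(I-zJ)e|^2_{N^{-1}}\geq\theta|e|^2.\nn
\end{align}
Hence $\theta\|(I-zJ_\circ)^{-1}B_2\|^2\leq1$. With $\pi_i=\sum_{k\geq0}\|C_iJ_\circ^kB_i\|$ for $i=1,2$, we obtain $\theta\|F_\circ\|_\infty^2\leq1+\pi_1^2$. It remains to prove that $\pi_1<2n-1$.

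For fixed $i$, define
\begin{align}
a_{2k}=|P_\circ^{-1/2}J_\circ^kB_i|,\qquad a_{2k+1}=|C_iJ_\circ^kP_\circ^{1/2}|,\nn
\end{align}
and put $\omega_i=\sum_ka_k^2$, $\tau_i=a_0^2$. Splitting $J_\circ^k$ into two factors gives $\|C_iJ_\circ^kB_i\|\leq a_ka_{k+1}$. By the Cauchy-Schwarz inequality,
\begin{align}
\pi_i^2\leq\omega_i(\omega_i-\tau_i). \label{cs}
\end{align}
By (\ref{lyap}) and (\ref{gramJ}),
\begin{align}
\omega_1+\omega_2=n+\tr(P_\circ\Xi)<2n.\nn
\end{align}
Since $\pi_1\leq\omega_1$, it suffices to show that $\omega_2\geq1$.

Let $Jx=\lambda x$ with $x\neq0$ and $|\lambda|>1$. The vector $\xi=(I-\lambda^{-1}J_\circ)x$ is nonzero, and we scale $x$ so that $\xi=B_2w$ with $|w|=1$. By (\ref{jdiff}),
\begin{align}
N^{-1/2}\xi=\lambda^{-1}C_2x=\sum_{k\geq0}\lambda^{-k-1}C_2J_\circ^kB_2w.\nn
\end{align}
Since $N^{-1}=N_\circ^{-1}-\Xi$ and $\Xi<P_\circ^{-1}$, it follows that
\begin{align}
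\pi_2^2\geq|\xi|^2_{N^{-1}}=1-|\xi|^2_\Xi\geq1-\tau_2.\nn
\end{align}
If $\omega_2<1$, then (\ref{cs}) gives $\pi_2^2\leq\omega_2-\tau_2<1-\tau_2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:transfer}
If $\mu\geq2$ and $\theta\|F_\circ\|_\infty^2<\mu$, then $\cR<\mu$.
\end{lemma}

\begin{proof}
Let $\Psi=F^*F(I-\theta F^*F)^{-1}$. By (\ref{spec}), the spectral density of $v_t$ is $I+\theta\Psi$, and
\begin{align}
\E|e_t|^2=\int\tr\,\Psi,\quad \E|e'_t|^2=\tr P_\circ+\theta\int\tr(F_\circ^*F_\circ\Psi).\nn
\end{align}
The matrix $\mu I-\theta F_\circ^*F_\circ$ is positive definite, and $\Psi-F^*F$ is positive semi-definite and nonzero. Hence
\begin{align}
\mu\E|e_t|^2-\E|e'_t|^2>\mu\!\int\!|F|^2-\theta\!\int\!|FF_\circ^*|^2-\tr P_\circ. \label{gap}
\end{align}

To evaluate the two integrals, let (\ref{err}) be driven by the nominal white noise. We have $d_{t+1}=\bar Ad_t+(G-G_\circ)(Ce'_t+Dv_t)$, so $d_t$ is a function of past Kalman innovations and is uncorrelated with $e'_t$. Thus $\int|F|^2\geq\tr P_\circ$, and the cross-covariance of $e_t$ and $e'_t$ is $P_\circ$. The Fourier coefficients of $FF_\circ^*$ are then $\bar A^kP_\circ$ for $k\geq0$, and $P_\circ(\bar A_\circ^T)^k=J_\circ^kP_\circ$ for $k\geq1$. By (\ref{gramA}) and (\ref{gramJ}),
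\begin{align}
\theta\int|FF_\circ^*|^2\leq\tr[P_\circ(P^{-1}+\Xi-\theta I)P_\circ]=\tr P_\circ.\nn
\end{align}
So the right side of (\ref{gap}) is at least $(\mu-2)\tr P_\circ\geq0$.
\end{proof}

Taking $\mu=1+(2n-1)^2$ settles the case $\sigma(J)>1$. Together with Proposition \ref{prop:stable}, this proves the first part of Theorem \ref{main}.

\section{Sharpness of the bounds}
\label{sec:sharp}

Throughout this section $c>0$ is fixed, and $u>0$ is the solution of
\begin{align}
u-\log(1+u)=2c.\nn
\end{align}

It is convenient to introduce a weight $W\geq0$, $W\neq0$. The {\em weighted recursion} is (\ref{fwd}) with $\theta_tI$ replaced by $\theta_tW$, and with $\theta P$ replaced by $\theta WP$ in $\gamma$. When $W>0$ and $Q>0$, this is the original recursion for the state $W^{1/2}x_t$, written in the coordinates $x_t$. Formulas (\ref{defs}) and (\ref{ma}) keep their form in these coordinates, and
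\begin{align}
\cR=\E|e'_t|_W^2\,/\,\E|e_t|_W^2. \label{wratio}
\end{align}
The next lemma allows us to compute with singular $W$ and $Q$.

\begin{lemma}\label{lem:pert}
Let $(A,C)$ be observable, $R>0$ and $Q\geq0$. Assume that:
\begin{enumerate}
\item the weighted recursion has a fixed point $V>0$, with $P>0$, at which its Jacobian is stable;
\item the Kalman Riccati equation has a solution $P_\circ>0$ with $J_\circ$ stable;
\item $J$ has no eigenvalue on the unit circle.
\end{enumerate}
Define $e_t,e'_t$ by (\ref{ma}), with $(\nu_t,\eta_t)$ white of covariance $\diag(\Sigma,N)$, and suppose that $\E|e_t|_W^2>0$. Then (\ref{wratio}) is a limit of values of $\cR$ at regular attracting steady states of nominal models with $n$ states and tolerance $c$.
\end{lemma}

\begin{proof}
Replace $Q$ and $W$ by $Q+qI$ and $W+qI$. Since $\partial\gamma/\partial\theta>0$, the weighted recursion is smooth in $(V_t,q)$ near $(V,0)$. The Jacobian of the Kalman Riccati map, $\Delta\mapsto\bar A_\circ\Delta\bar A_\circ^T$, is stable. By the implicit function theorem, $V$ and $P_\circ$ continue smoothly to small $q>0$. The three assumptions persist, and (\ref{wratio}) is continuous in $q$. For $q>0$ the change of coordinates above gives a nominal model, and its steady state is regular by Proposition \ref{prop:white}.
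\end{proof}

\subsection{The infimum}

For one state, the winner of the comparison can be identified explicitly.

\begin{proposition}\label{prop:scalar}
Let $n=1$ and $A\neq0$. There is a unique steady state, and it attracts every $V_0>0$. Put
\begin{align}
\chi=(1-|A|)\Big(|A|-\frac1{1+u}\Big)-QS.\nn
\end{align}
The steady state is regular if and only if $\chi\neq0$. If $\chi<0$ then $1<\cR<2$, and if $\chi>0$ then $\cR<1$. If $Q$ and $A$ are fixed with $(1+u)^{-1/2}<|A|<1$, then $\cR\to0$ as $S\to0$.
\end{proposition}

\begin{proof}
The equation $\gamma=c$ gives $V_t=(1+u)P_t$ for $t\geq1$, so
\begin{align}
P_{t+1}=Q+\frac{A^2(1+u)P_t}{1+S(1+u)P_t}. \label{scal}
\end{align}
This map is increasing, concave, bounded and positive at zero. It therefore has a unique positive fixed point, which is globally attracting and at which the slope lies in $(0,1)$.

By (\ref{mform}), $P=AJP+Q$ and $A/J=(1+u)^{-1}+SP$. Thus $0<AJ<1$ and
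\begin{align}
\frac1{1+u}=\frac{|A|}{|J|}-\frac{QS}{1-|A||J|}.\nn
\end{align}
If $|A|\geq1$, then $|J|<1$ and $\chi<0$. If $|A|<1$, we compare the right side, which is strictly decreasing in $|J|$, with its value at $|J|=1$. In both cases $|J|-1$ has the sign of $\chi$. The claim on regularity follows from Proposition \ref{prop:white}. The claim for $\chi<0$ follows from Proposition \ref{prop:stable} and its proof, because $d_t\neq0$.

If $\chi>0$, then $\Phi_k=-J^{-k}$ for $k\geq1$ and $\Phi_k=0$ otherwise. By (\ref{ma}),
\begin{align}
\E e_t^2&=\frac{N+K\Sigma K^T}{J^2-1},\nn\\
\E (e_t')^2&=\frac N{J^2-1}+K\Sigma K^T\sum_{k\geq1}\frac{[1-P_\circ\Xi(J_\circ J)^k]^2}{J^{2k}}. \label{scalvar}
\end{align}
We have $0<P_\circ\Xi<1$ by (\ref{gramJ}). Both $J$ and $J_\circ$ have the sign of $A$, so (\ref{syl}) gives $0<J_\circ J<1$. Every bracket thus lies in $(0,1)$, and $\cR<1$.

Finally, let $S\to0$ with $(1+u)^{-1/2}<|A|<1$, so that eventually $\chi>0$. By (\ref{scal}), $SV>A^2(1+u)-1>0$. Hence $V\to\infty$, $AJ=1-Q/P\to1$, and
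\begin{align}
K\Sigma K^T=SV^2/(1+SV)\to\infty.\nn
\end{align}
On the other hand $N\leq Q/A^2$, $P_\circ\to Q/(1-A^2)$ and $J_\circ\to A$. So $P_\circ\Xi\to1$ and $J_\circ J\to1$, and dominated convergence in (\ref{scalvar}) gives $\cR\to0$.
\end{proof}

For $n>1$, append to the scalar model $n-1$ decoupled states with zero dynamics, each measured directly, with unit process and measurement noises. Take $W=\diag(1,0,\dots,0)$. After one step $P_t$ has the form $\diag(*,I)$, and the weighted recursion reduces to (\ref{scal}). Its Jacobian is therefore stable. The additional eigenvalues of $J$ and $J_\circ$ are zero, and (\ref{wratio}) equals the scalar ratio. By Lemma \ref{lem:pert}, $\inf\cR=0$ for every $n$.

\subsection{The supremum}

\begin{proposition}\label{prop:sup}
For every $n\geq1$ there are single-output nominal models with $n$ states, and regular attracting steady states of tolerance $c$, for which $\cR$ is arbitrarily close to $1+(2n-1)^2$.
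\end{proposition}

\begin{proof}
{\em Step 1: an explicit family.} Take $0<\lambda_1<\dots<\lambda_n<1$ and nonzero $\alpha_i\in(-1,1)$. Put $\Lambda=\diag(\lambda_i)$ and $\rho_i=1-\lambda_i^2$. Let $r$ and $\ell$ be the vectors with entries $r_i=\sqrt{\rho_i}$ and $\ell_i=\alpha_ir_i$, and choose
\begin{align}
A=\Lambda^{-1},\ \ C=r^T\Lambda^{-1},\ \ R=1,\ \ Q=0,\ \ W=\ell\ell^T.\nn
\end{align}
The pair $(A,C)$ is observable. In terms of $Y_t=V_t^{-1}$, the weighted recursion is
\begin{align}
Y_{t+1}=\Lambda Y_t\Lambda+rr^T-\theta_t\ell\ell^T,\quad \theta_t\ell^TV_{t+1}\ell=u. \label{yrec}
\end{align}
Let $\Pi>0$ have entries $\Pi_{ij}=r_ir_j/(1-\lambda_i\lambda_j)$, and let $Y$ have entries $(1-\alpha_i\alpha_j)\Pi_{ij}$. Then $P_\circ=\Pi^{-1}$. Moreover, $V=Y^{-1}$ is a fixed point with $\theta=1$, provided that
\begin{align}
Y>0,\qquad \ell^TY^{-1}\ell=u. \label{adm}
\end{align}
In that case $J=J_\circ=\Lambda$, $N=0$ and $\Xi_{ij}=\alpha_i\alpha_j\Pi_{ij}$. Define $m_i$ by $(\Pi^{-1}\ell)_i=r_im_i$, and put $f_i=\lambda_im_i(\Xi K)_i$. Summing the geometric series that arise from (\ref{ma}), we find that (\ref{wratio}) equals
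\begin{align}
\cR=1+\frac{f^T\Pi f}{K^T\Xi K}. \label{rexp}
\end{align}

Let $\beta=\sqrt{u/(u+\rho_1)}$. If $n=1$, then $\alpha_1=\beta$ satisfies (\ref{adm}), and (\ref{yrec}) reads $Y_{t+1}=(\lambda_1^2Y_t+\rho_1)/(1+u)$. Also $\cR=1+\lambda_1^2\beta^4\to2$ as $\lambda_1\to1$, and Lemma \ref{lem:pert} concludes this case. From now on $n\geq2$.

{\em Step 2: separation of time scales.} Fix $\lambda_1$, let $\zeta\to0^+$, and choose
\begin{align}
\rho_i&=\zeta^i, & \alpha_i&=(-1)^{i-1}\beta\qquad(1<i<n),\nn\\
\rho_n&=\zeta^{3n}, & \alpha_n&=(-1)^{n-1}\sqrt{1-\delta},\quad\delta=\zeta^{2n}.\nn
\end{align}
For now, $\alpha_1$ ranges over a compact neighborhood of $\beta$ in $(0,1)$, and all limits are uniform in $\alpha_1$. For $i<j$ we have
\begin{align}
\frac{\rho_j}{\rho_i}\to0,\qquad\frac{\rho_n}{\delta\rho_i}\to0,\qquad\frac{r_n}{\delta}\to\infty, \label{scales}
\end{align}
and $1-\lambda_i\lambda_j\geq\rho_i/2$. Thus $\Pi_{ij}\leq2\sqrt{\rho_j/\rho_i}$, and $\Pi\to I$. After its last row and column are divided by $\sqrt\delta$, the matrix $Y$ tends to $\diag(1-\alpha_1^2,\dots,1-\alpha_{n-1}^2,1)$. So $Y>0$ for small $\zeta$.

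Put $\kappa_{ij}=\rho_j/(1-\lambda_i\lambda_j)$. Then $\kappa_{ii}=1$, and $\kappa_{ij}\leq2\rho_j/\rho_i$ for $j>i$. For $j<i$ we have $\kappa_{ij}\to\kappa_j$, where $\kappa_1=1+\lambda_1$ and $\kappa_j=2$ for $j>1$.

Consider the linear system $(Yx)_i=r_iw_i$. Substitute $x_j=r_j\xi_j$ for $j<n$, and $x_n=r_n\xi_n/\delta$. By (\ref{scales}), the coefficient matrix of the resulting system for $\xi$ converges to that of the invertible triangular system
\begin{align}
\sum_{j<i}\kappa_j(1-\alpha_i\alpha_j)\xi_j+(1-\alpha_i^2)\xi_i&=w_i\quad(i<n),\nn\\
\sum_{j<n}\kappa_j(1-\alpha_n\alpha_j)\xi_j+\xi_n&=w_n, \label{tri}
\end{align}
in which $\alpha_n$ takes its limit value $(-1)^{n-1}$.

{\em Step 3: the tolerance.} Take $w_i=\alpha_i$, so that $x=V\ell$, and put $g_i=\ell_i(V\ell)_i$. Since $\xi$ is bounded, $g_i=O(\rho_i)$ for $i<n$, and $g_n=O(\rho_n/\delta)$. In particular $g_i\to0$ for $i\geq2$, and
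\begin{align}
\ell^TV\ell=\sum_ig_i\to\frac{\rho_1\alpha_1^2}{1-\alpha_1^2}.\nn
\end{align}
The limit is strictly increasing in $\alpha_1$ and equals $u$ at $\alpha_1=\beta$. By the intermediate value theorem, we can choose $\alpha_1=\alpha_1(\zeta)\to\beta$ so that (\ref{adm}) holds exactly.

{\em Step 4: attraction.} Suppose that the Jacobian of (\ref{yrec}) has an eigenvalue $z$ with $|z|\geq1$. Then there are a matrix $\Delta\neq0$ and a number $\vartheta$, the variations of $Y_{t+1}$ and $\theta_t$, such that
\begin{align}
\Delta=z^{-1}\Lambda\Delta\Lambda-\vartheta\ell\ell^T,\qquad u\vartheta=(V\ell)^T\Delta(V\ell).\nn
\end{align}
The first equation forces $\vartheta\neq0$. Eliminating $\Delta$ gives
\begin{align}
u+\sum_{i,j}\frac{g_ig_j}{1-\lambda_i\lambda_j/z}=0.\nn
\end{align}
The terms with $i=j$ have nonnegative real part. For $i<j$, the modulus of the term is at most $2|g_i||g_j|/\rho_i=O(|g_j|)$, which tends to zero uniformly in $z$. As $u>0$, the equation is impossible for small $\zeta$. So the Jacobian is stable, and Lemma \ref{lem:pert} applies.

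{\em Step 5: the direction of $K$.} Take $w_i=1/\lambda_i$, so that $x=VC^T$ is proportional to $K$. In the limit, $w_1=1/\lambda_1$ and $w_i=1$ for $i>1$. For the solution of (\ref{tri}), put
\begin{align}
a_i=1-\sum_{j\leq i}\kappa_j\xi_j,\qquad b_i=\sum_{j\leq i}\kappa_j\alpha_j\xi_j.\nn
\end{align}
The first equation of (\ref{tri}) gives
\begin{align}
a_1\pm b_1=1-\frac{1+\lambda_1}{\lambda_1(1\pm\beta)}<0,\nn
\end{align}
so $a_1^2-b_1^2>0$. For $1<i<n$ we have $(1-\alpha_i^2)\xi_i=a_{i-1}+\alpha_ib_{i-1}$, and hence
\begin{align}
a_i^2-b_i^2&=(a_{i-1}-2\xi_i)^2-(b_{i-1}+2\alpha_i\xi_i)^2\nn\\
&=a_{i-1}^2-b_{i-1}^2.\nn
\end{align}
It follows that $\xi_n=a_{n-1}+(-1)^{n-1}b_{n-1}\neq0$. By (\ref{scales}), $|x_n|\to\infty$ while the other entries of $x$ stay bounded. So, up to sign, $K/|K|$ tends to the last coordinate vector.

{\em Step 6: the limit of $\cR$.} The numbers $m_i$ solve $\sum_j\kappa_{ij}m_j=\alpha_i$. As $\zeta\to0$ they converge to the solution of
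\begin{align}
\bar m_i+\sum_{j<i}\kappa_j\bar m_j=\lim_{\zeta\to0}\alpha_i. \label{msys}
\end{align}
Also $\Pi\to I$, and $\Xi$ tends to a diagonal matrix with last entry $1$. By Step 5 and (\ref{rexp}), $\cR\to1+\bar m_n^2$.

Finally let $\lambda_1\to1$, so that $\beta\to1$ and $\kappa_1\to2$. System (\ref{msys}) becomes $\bar m_i+2\sum_{j<i}\bar m_j=(-1)^{i-1}$, whose solution is $\bar m_i=(-1)^{i-1}(2i-1)$. Hence $1+\bar m_n^2\to1+(2n-1)^2$, and Lemma \ref{lem:pert} gives the required nominal models.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Numerical Examples}
\label{sec:ex}

The values in this section come from the closed formulas above. First take the scalar model
\begin{align}
A=0.9,\quad C=1,\quad Q=1,\quad R=5500.\nn
\end{align}
By Proposition \ref{prop:scalar}, the Kalman filter wins once $c$ exceeds a threshold of about $3.0\cdot10^{-3}$. For $u=1/4$, that is $c\approx0.0134$, the steady state is
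\begin{align}
P=100,\ \ V=125,\ \ \theta=0.002,\ \ G=0.02,\ \ J=1.1.\nn
\end{align}
The backward recursion converges to $X=0.01$, and $\bar A+\bar BH=1/1.1$. So both recursions converge, the least favorable model is stable, and the residuals of the robust filter are white under it. Nevertheless, (\ref{scalvar}) gives
\begin{align}
\E e_t^2\approx19.05,\qquad \E(e'_t)^2\approx5.98.\nn
\end{align}
The Kalman filter is better by $5.0$ dB.

Next take $n=2$ and the tolerance $c=0.1879$ used in \cite{ZL18}, so that $u\approx1.13$. As $\zeta\to0$, the construction of Proposition \ref{prop:sup} approaches
\begin{align}
\cR=1+[1+(1+\lambda_1)\beta]^2.\nn
\end{align}
For $\lambda_1=0.9$ this is about $8.6$, already close to the supremum $10$.

\section{Conclusion}
\label{sec:conc}

We have determined the extreme outcomes of the comparison between the robust and Kalman filters on the least favorable model at a regular steady state. The robust filter reduces the mean square error by a factor smaller than $1+(2n-1)^2$, and this constant cannot be improved at any tolerance. No bound holds in the opposite direction. Thus the optimality of the robust filter, for which the finite-horizon model of \cite{LN} is constructed, can be lost in the steady-state model. Stability of $J=V\bar A^TP^{-1}$ excludes this reversal, and it can be checked from the forward recursion alone.

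\end{document}
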